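# Complete Sparse Causal Discovery Is as Hard as Inverting One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounders present, the partial ancestral graph (PAG) of a bounded-degree causal model can be recovered from polynomially many conditional independence (CI) tests. We show that, if one-way functions exist, no polynomial-time algorithm recovers it from data. This holds when all variables have boundedly many states, all mechanisms have constant noise, the distribution is faithful, and every short connecting path produces a dependence of constant strength. We construct two such models whose PAGs direct almost every edge in opposite ways and whose samples are computationally indistinguishable. The cryptographic assumption is also necessary: a hard, efficiently samplable distribution of such models exists if and only if one-way functions exist. The obstacle is computational, since $O(n\log n)$ samples always determine the PAG on $n$ variables. An efficient and sound algorithm must therefore sometimes stop with a partial answer, as anytime algorithms do.

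## 1 Introduction

Many scientific questions ask which of two associated quantities drives the other, in systems where experiments are unavailable and some common causes are unmeasured. Under the causal Markov and faithfulness assumptions, the answers provided by conditional independence are summarized by a PAG, which represents an equivalence class of maximal ancestral graphs (MAGs) (Richardson and Spirtes, 2002; Zhang, 2008).

Latent confounders can force a separating set to be large and to reach far from the tested pair, even in a sparse graph. The ICD algorithm of Rohekar et al. (2020, 2021) is organized around this fact. It increases the size of the condition sets together with their distance from the tested pair, and it returns a sound graph after each iteration. The motivation is that large tests are unreliable and expensive, so a user with limited resources may have to stop early.

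In this paper we ask whether stopping early can be avoided. There is reason to hope so. For bounded degree, polynomially many tests suffice (Claassen et al., 2013). A sparse model also has only $O(n)$ parameters, so an algorithm might exploit the factorization to evaluate a large test, or dispense with tests altogether.

We prove that every such approach fails if one-way functions exist. We construct two sparse models on which the first $n^{\Omega(1)}$ iterations of ICD agree, and which no efficient algorithm can tell apart. Yet their PAGs direct all but $O(\sqrt n)$ edges in opposite ways (Theorem 1). We then show that the sample complexity is polynomial (Theorem 2), and that average-case hardness is equivalent to the existence of one-way functions (Theorem 3).

## 2 Related Work

FCI is sound and complete given a CI oracle (Spirtes et al., 2000; Zhang, 2008). Spirtes (2001) showed that it remains sound when condition sets are bounded. The polynomial bound for FCI+ (Claassen et al., 2013), and the later bounds of Akbari et al. (2021) and Franquesa Monés et al. (2026), count tests at unit cost. The high-dimensional guarantees of Colombo et al. (2012) restrict the sizes of the condition sets. Those of Chen et al. (2021) assume that long paths contribute little.

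Known hardness results concern different problems. Chickering et al. (2004) seek a minimal DAG for a distribution that need not be faithful to any DAG. Shah and Peters (2020) show that CI testing is hard without structural assumptions. Learning with hidden variables is hard for circuits (Kearns et al., 1994), hidden Markov models (Mossel and Roch, 2005) and Markov random fields (Bogdanov et al., 2008), but there the graph induced on the observed variables need not be sparse. The lower bound of Bresler et al. (2019) is polynomial for fixed degree. Our main difficulty is to hide a computation while keeping the MAG itself of bounded degree.

We borrow three tools: multiplexing for reliable computation (von Neumann, 1956), one-time truth tables for private computation (Ishai et al., 2013), and learning by inversion (Impagliazzo and Luby, 1989; Impagliazzo and Levin, 1990). The crossed shape of our gadget follows the standard example of a separating set that leaves the neighborhood (Spirtes et al., 2000).

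## 3 The Limits of Efficient Discovery of Causal Relations

We define the class of models, describe the construction, and prove that it works. We then derive the consequences for sample size and running time.

### 3.1 Preliminaries

A *model* is a discrete Bayesian network on a DAG $\mathcal D$ with observed nodes $\mathbf O$ and latent nodes $\mathbf L$. We write $n=|\mathbf O|$, and $P$ for the law of $\mathbf O$. We use no selection variables, so the lower bounds also hold when they are permitted. Two DAGs are *$r$-$\mathbf O$-equivalent* if they have the same d-separations among observed nodes for condition sets of size at most $r$ (Spirtes, 2001).

We use three standard facts about ancestral graphs (Richardson and Spirtes, 2002).

- An ancestral graph is maximal if no non-adjacent pair is joined by an *inducing path*, whose inner nodes are all colliders and ancestors of an endpoint.
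- If two nodes can be separated, then their other observed ancestors separate them.
- Nodes $A,B$ are m-connected given $\mathbf Z$ if some walk between them has its non-colliders outside $\mathbf Z$ and its colliders among the ancestors of $\mathbf Z\cup\{A,B\}$.

We measure dependence by
$$\operatorname{dep}_P(A,B\mid\mathbf Z)=\sum_{a,b,\mathbf z}P(\mathbf z)\,\bigl|P(a,b\mid\mathbf z)-P(a\mid\mathbf z)P(b\mid\mathbf z)\bigr| .$$
Let $\alpha(A),\beta(B),\gamma(\mathbf Z)$ take values $\pm1$, with $\mathbb E[\alpha\mid\mathbf Z]=0$. Then $\mathbb E[\alpha\beta\gamma]=\mathbb E[\gamma\operatorname{Cov}(\alpha,\beta\mid\mathbf Z)]$, so
$$\operatorname{dep}_P(A,B\mid\mathbf Z)\ge\mathbb E[\alpha\beta\gamma].\tag{1}$$
We also have
$$|\operatorname{dep}_P-\operatorname{dep}_{P'}|\le4\|P-P'\|_1.\tag{2}$$
Indeed, each $\mathbf z$ contributes the entrywise norm $\|J-uv^{\mathsf T}/s\|_1$, where $J=P(\cdot,\cdot,\mathbf z)$ has row sums $u$, column sums $v$ and total $s$. The derivative of this matrix in a direction $J'$ has four terms, each of norm at most $\|J'\|_1$.

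**Definition 1 ($\ell$-connection).** Nodes $A,B\notin\mathbf Z$ are *$\ell$-connected* given $\mathbf Z$ if the MAG has a path between them with at most $\ell$ edges, such that no non-collider is in $\mathbf Z$ and every collider reaches $\mathbf Z$ by a directed path with at most $\ell$ edges.

**Definition 2 (Regular model).** Fix constants $\Delta\ge2$, $\ell>\Delta$ and $\lambda>0$. A model is *regular* if

1. both $\mathcal D$ and its MAG have degree at most $\Delta$, and $|\mathbf L|\le\Delta n$;
2. every entry of every conditional probability table is at least $\lambda$, so every node has at most $1/\lambda$ states;
3. $P$ is faithful to the MAG; and
4. $\operatorname{dep}_P(A,B\mid\mathbf Z)\ge\lambda$ whenever $A,B$ are $\ell$-connected given $\mathbf Z$, whatever the size of $\mathbf Z$.

Condition 4 includes the discrete analogue of restricted strong faithfulness (Uhler et al., 2013). Some limit on path length is needed, since even a noisy Markov chain has vanishing dependence at long range. We will see that regular models without latent nodes are learnable in polynomial time.

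*Efficient* means probabilistic polynomial time, and *negligible* means smaller than every inverse polynomial. Two distributions are *indistinguishable* if every efficient test has negligible advantage. A one-way function can be computed in polynomial time, but efficient algorithms invert it only with negligible probability.

If one-way functions exist, so do pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). These are polynomial-time keyed functions $F:\{0,1\}^\kappa\to\{0,1\}$ such that oracle access to $F$, with a random key, is indistinguishable from oracle access to a uniformly random function.

### 3.2 Proposed Construction

The idea is to counterfeit a latent confounder. Two nodes $X,Y$ receive noisy copies of a bit $K$. This bit is a function of other observed nodes, so it creates no edge between $X$ and $Y$ in the MAG. The function is pseudorandom, so to an efficient observer $K$ behaves like a hidden common cause. We use it to conceal whether a common neighbor of $X$ and $Y$ is a collider.

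Let $\kappa$ be a large odd integer. *Exponentially small* means $2^{-\Omega(\kappa)}$. Put
$$\varepsilon=\tfrac1{300},\qquad p=\tfrac12\bigl(1-(1-2\varepsilon)^3\bigr)\le\tfrac1{100},\qquad\delta=\tfrac1{24}.$$
In the definitions below, each occurrence of $\eta$ is a fresh Bernoulli$(\varepsilon)$ noise bit.

Let $F$ be a circuit of size polynomial in $\kappa$, with $\kappa$ inputs and with fan-in and fan-out at most two. Gates may ignore arguments, so we can assume that every input has a path to the output. Key bits are constant gates, so the topology does not depend on the key.

**Step 1: a noisy circuit.** A *bundle* is a row of $\kappa$ bits. It *encodes* $b$ if at most $\delta\kappa$ of them differ from $b$. A *layer* for a Boolean function $f$ of $k\le2$ arguments maps bundles $x^1,\dots,x^k$ to the bundle with bits
$$f(z_i^1,\dots,z_i^k)\oplus\mathrm{err}_i,\qquad z_i^j=\operatorname{maj}\bigl(x^j_{\pi_{j1}(i)},x^j_{\pi_{j2}(i)},x^j_{\pi_{j3}(i)}\bigr).$$
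The permutations of all layers are independent and uniform. They are drawn once and form the *wiring*. The errors are independent Bernoulli bits, drawn afresh in every sample. A layer is *restoring* if $f$ is the identity.

A *source* is a uniform bundle followed by $\kappa^2$ restoring layers with error rate $\varepsilon$. Its value is the majority of its last bundle. Take $\kappa$ sources, with values $H\in\{0,1\}^\kappa$.

The *evaluator* reads the last bundles of the sources. It has one layer for each gate of $F$, followed by $\kappa$ restoring layers, all with error rate $p$. The *reference pattern* is the result of applying these last $\kappa$ layers to the zero bundle. After drawing the wiring, we simulate the reference pattern $\kappa$ times and designate a position with the fewest ones as the output. We regard this choice as part of the wiring.

**Step 2: hiding the evaluator.** Each source bit $g$ becomes an observed node $V_g$, and we set $U_g=0$ for it.

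Each evaluator bit $g$ is, before its error, a function $\varphi_g$ of $k\le6$ distinct earlier bits. Write $V_{\rm in}$ and $U_{\rm in}$ for the vectors of $V$'s and $U$'s of those bits. Introduce two latent roots: a uniform bit $U_g$, the *mask*, and a uniform table $R_g$ of $2^k$ bits. Introduce three observed nodes:
$$\begin{aligned}T_g[j]&=\varphi_g(j\oplus U_{\rm in})\oplus U_g\oplus R_g[j]\oplus\eta\qquad(j\in\{0,1\}^k),\\C_g&=R_g[V_{\rm in}]\oplus\eta,\\V_g&=T_g[V_{\rm in}]\oplus C_g\oplus\eta.\end{aligned}\tag{3}$$
The parents of a node are the nodes appearing in its equation. Thus $T_g$ has no observed parent and $V_g$ has no latent parent. This is what keeps the MAG sparse.

A *gadget* consists of the sources, two hidden evaluators that both read them, and two observed *terminals* $X,Y$. The evaluators are marked by superscripts 1 and 2. They have the same wiring and circuit, but independent latent nodes and noise. Terminal $X$ has parents $U^1_{\rm out},V^2_{\rm out}$, and $Y$ has parents $U^2_{\rm out},V^1_{\rm out}$. Their mechanisms can therefore use, respectively,
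$$k_X=U^1_{\rm out}\oplus V^2_{\rm out},\qquad k_Y=U^2_{\rm out}\oplus V^1_{\rm out}.$$
A *run* is one realization of the sources and evaluators. It yields $k_X$, $k_Y$, and a *transcript* consisting of all the $T$, $C$ and $V$ values.

**Step 3: the two graphs.** Take two disjoint copies of the gadget, with terminals $X,Y$ and $X',Y'$. Join them by a *spine* of observed nodes $W_1,\dots,W_t$ in two ways:
$$\begin{aligned}\mathcal M_0:&\quad X\leftrightarrow W_1\leftrightarrow Y,&&W_1\to\cdots\to W_t,&&X'\leftarrow W_t\to Y',\\\mathcal M_1:&\quad X\leftarrow W_1\to Y,&&W_1\leftarrow\cdots\leftarrow W_t,&&X'\leftrightarrow W_t\leftrightarrow Y'.\end{aligned}$$
Inside a gadget, $\mathcal M_b$ keeps the directed edges between observed nodes, and joins nodes that share a latent parent by a bidirected edge.

The DAG $\mathcal D_b$ consists of the gadgets, the displayed directed edges, and one further latent root for each bidirected edge of $\mathcal M_b$. The children of this root are the endpoints of the edge.

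**Step 4: the mechanisms.** Each node holds a vector of bits. The model $\mathcal B_b$ on $\mathcal D_b$ is a product of independent *components*, each of which uses its own coordinates.

A *relay* on a collider-free path is a Markov chain of uniform bits, one per node, in which consecutive bits differ with probability $3/8$. Their signs thus have correlation $1/4$. A relay can be generated under any collider-free orientation. A child copies its parent with flip probability $3/8$. The ends of a bidirected edge each copy a uniform latent bit with flip probability $1/4$. A node with no arrowhead on the path draws a uniform bit.

A *configuration* of $\mathcal M_b$ is a path with between $1$ and $\ell$ edges, together with a directed path of at most $\ell$ edges out of each collider. The latter path, possibly trivial, is the collider's *tail*. A configuration is *special* if its path contains $\langle X,W_1,Y\rangle$ or $\langle X',W_t,Y'\rangle$, and *ordinary* otherwise. Colliders of ordinary configurations lie in the gadgets, so both graphs have the same ordinary configurations.

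For every configuration of either graph, we add one component to *both* models.

*Ordinary components.* Cut the path at its colliders and put independent relays on the pieces. Endpoints and non-colliders record their relay bit. A collider records only the XOR of its two relay bits. This value is then copied along its tail, with flip probability $3/8$ at each step. The observed law of the component is the same in both models.

*Special components.* Write $\langle X,W,Y\rangle$ for the special triple, at either end of the spine. The component contains a fresh run of that gadget, and three bits $\xi,\omega,\upsilon$ defined by the table. Here $L_1,L_2$ are uniform bits in the latent parents of $W$.

| Role of $W$ in the configuration | Model with $X\leftrightarrow W\leftrightarrow Y$ | Model with $X\leftarrow W\to Y$ |
|---|---|---|
| collider | $\omega=L_1\oplus L_2\oplus\eta$, $\ \xi=k_X\oplus L_1$, $\ \upsilon=k_Y\oplus L_2$ | $\omega$ uniform, $\ \xi=k_X$, $\ \upsilon=k_Y\oplus\omega\oplus\eta$ |
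| non-collider | $\omega$ uniform, $\ \xi=k_X$, $\ \upsilon=k_Y$ | $\omega$ uniform, $\ \xi=k_X\oplus\omega$, $\ \upsilon=k_Y\oplus\omega$ |

Treat the two remaining parts of the path, which end at $X$ and $Y$, as in an ordinary component. Let $x,y$ be their relay bits at $X,Y$, taken as zero when a part has no edges. In place of these bits, $X$ records $x\oplus\xi\oplus\eta$ and $Y$ records $y\oplus\upsilon\oplus\eta$. Node $W$ records $\omega$.

If $W$ has a tail, it lies on the spine and carries a relay whose bit at $W$ is $\omega$. In the model where the spine points toward $W$, this relay is generated from its far end.

*The generic component.* Finally, give every node of $\mathcal D_b$ one more bit. For each value of the corresponding bits of its parents, choose its probability of being one independently and uniformly from
$$\{\tfrac12+i\,2^{-\kappa-3n}:0\le i<2^{3n}\}.$$
This component serves only to make faithfulness exact at long range.

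**Parameters.** Given $n$, choose an odd $\kappa=n^{\Omega(1)}$ for which the gadgets have at most $\sqrt n$ observed nodes in total. All remaining observed nodes form the spine. The construction takes polynomial time.

### 3.3 Correctness

We need four lemmas. The first shows that the error in the output retains essentially no information about the computation.

**Lemma 1.** Fix $F$. Except with exponentially small probability over the wiring, the following holds. The vector $H$ is uniform, and the evaluator outputs $F(H)\oplus e$ except with exponentially small probability. Here $e$ is the output bit of the reference pattern driven by the same errors, and $\Pr(e=1)\le1/8$.

*Proof.* Complementing the first bundle of a source complements all its bundles. Hence $H$ is uniform for every wiring.

For now, take probabilities over the permutations and the errors together. Given the inputs of a layer, expose its permutation values and errors one at a time. A transposition changes at most two output bits. By Azuma's inequality, the mean of the output signs deviates from its expectation by more than $s$ with probability at most $2\exp(-c_0s^2\kappa)$, for an absolute constant $c_0>0$.

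*Encodings are preserved.* If the inputs encode bits, each majority is wrong with probability at most $3\delta^2$. The expected fraction of wrong outputs is at most $6\delta^2+p\le\delta/2$. So the output encodes the correct value except with exponentially small probability.

*Sources reach an encoding.* Let $\mu$ be the mean sign of a bundle. The bundle encodes a bit exactly when $|\mu|\ge11/12$. For the next bundle,
$$\mathbb E[\mu'\mid\mu]=(1-2\varepsilon)\,\mu\,(3-\mu^2)/2 .$$
When $|\mu|<11/12$, this has absolute value at least $1.07|\mu|$. Hence $|\mu'|\ge1.05|\mu|$ except with probability $2\exp(-c_0(0.02\mu)^2\kappa)$. Choose a constant $a$ with
$$\sum_{j\ge0}2\exp\bigl(-c_0(0.02\,a\,1.05^j)^2\bigr)\le\tfrac12 .$$
From $|\mu|\ge a/\sqrt\kappa$, an encoding is then reached within $O(\log\kappa)$ layers with probability at least $1/2$.

Given any input bundle and any permutations, $\kappa\mu'$ is a sum of $\kappa$ independent signs, each of variance $4\varepsilon(1-\varepsilon)$. By the Berry–Esseen theorem, $|\mu'|\ge a/\sqrt\kappa$ with probability bounded below by a constant. So each block of $\kappa$ layers reaches an encoding with constant probability, whatever happened earlier. There are $\kappa$ blocks, and encodings are preserved.

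Thus, except with exponentially small probability, all sources end in encodings and the bundle entering the last $\kappa$ layers encodes $F(H)$.

*Earlier errors are forgotten.* XOR that bundle with $F(H)$. Since majority commutes with complementation, the resulting error pattern evolves through the last layers by the same rule as the reference pattern. Both patterns keep at most $\delta\kappa$ ones, except with exponentially small probability.

Suppose this bound holds and the patterns differ in $d$ positions. An output bit can differ only if one of its three inputs differs and another is nonzero in at least one pattern. This has probability at most
$$3\cdot(d/\kappa)\cdot2\cdot2\delta=d/(2\kappa).$$
So the expected number of differences, counted only while the bound holds, halves at each layer. After $\kappa$ layers the patterns agree except with exponentially small probability.

By Markov's inequality, for all but an exponentially small fraction of the permutations, each failure event above has exponentially small conditional probability. For such permutations, some position of the reference pattern equals one with probability at most $\delta+o(1)$. By Hoeffding's inequality, the simulations select a position where this probability is at most $1/8$, except with exponentially small probability. ∎

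Call a wiring *good* if the conclusion of Lemma 1 holds.

Define an *ideal run* as follows. Generate the sources and all noise bits as usual. Draw all $T_g,C_g$ uniformly, and compute $V_g$ from (3). Define the error at $g$ as the XOR of the noise bits of $T_g[V_{\rm in}]$, $C_g$ and $V_g$. These errors determine the bits $e^1,e^2$ of Lemma 1 for the two evaluators. Set
$$k_X=K\oplus e^1,\qquad k_Y=K\oplus e^2,\tag{4}$$
where $K$ is a fresh uniform bit.

**Lemma 2.**

1. For a good wiring, a run satisfies $\mathbb E(-1)^{k_X\oplus k_Y}\ge1/2$.
2. If $F$ is pseudorandom with a random key, polynomially many runs are indistinguishable from ideal runs, even given the wiring.
3. If $F$ is drawn from a family with $\kappa$-wise independent uniform values, then $\kappa$ runs and $\kappa$ ideal runs, each taken with the wiring, are at exponentially small statistical distance.

*Proof.* By (3),
$$V_g\oplus U_g=\varphi_g(V_{\rm in}\oplus U_{\rm in})\oplus\mathrm{err}_g,$$
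where $\mathrm{err}_g$ is the XOR of three noise bits just described. It is Bernoulli$(p)$ and independent of everything earlier. So the unmasked values follow the evaluator of Step 1. By Lemma 1, except with exponentially small probability, a real run satisfies (4) with
$$K=V^1_{\rm out}\oplus V^2_{\rm out}\oplus F(H).\tag{5}$$
The bits $e^1,e^2$ are independent, so the expectation in part 1 is at least $(3/4)^2-o(1)$.

Now fix all earlier variables and the noise bits of $g$. The map $(R_g,U_g)\mapsto(T_g,C_g)$ is a bijection: $C_g$ determines $R_g[V_{\rm in}]$, then $T_g[V_{\rm in}]$ determines $U_g$, and then $T_g$ determines $R_g$. Hence $(T_g,C_g)$ is uniform and independent of what was fixed. By induction, the transcript and the noise bits have the same joint law as in an ideal run, for every $F$.

A real run can therefore be simulated, with exponentially small error, by one oracle call to $F$. We generate an ideal transcript with its noise bits and apply (5) and (4).

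Over polynomially many runs, the points $H$ are distinct except with exponentially small probability. If the oracle's values at distinct points are independent and uniform, the bits (5) are then fresh uniform bits. This proves part 3. It also shows that a distinguisher in part 2 would distinguish $F$ from a random function. ∎

**Lemma 3.** The graph $\mathcal M_b$ is the MAG of $\mathcal D_b$, and both have degree at most $60$. Its PAG directs every spine edge as $\mathcal M_b$ does. The two DAGs are $r$-$\mathbf O$-equivalent for every $r<\kappa$.

*Proof.* All latent nodes are roots and $\mathcal M_b$ is the latent projection of $\mathcal D_b$. So the two graphs have the same separations and ancestral relations on $\mathbf O$, and it suffices to show that $\mathcal M_b$ is ancestral and maximal.

*Ancestral.* The bidirected edges are of four types: between two $T$ nodes of one evaluator, $T_g\leftrightarrow C_g$, between a terminal and a $T_{\rm out}$, and between a terminal and a spine end. In $\mathcal M_b$, a node $T_g$ has no parents, and its only child $V_g$ is not an ancestor of $C_g$. Terminals have no children. Node $X$ has no ancestor in evaluator 1, and $Y$ has none in evaluator 2. A spine end is not an ancestor of the terminals to which it has bidirected edges. So no bidirected edge joins a node to its ancestor.

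*Maximal.* Suppose that $\langle A,Q_1,\dots,Q_k,B\rangle$ is an inducing path with $k\ge1$. The arrowhead at $Q_1$ shows that $Q_1$ is not an ancestor of $A$, so it is an ancestor of $B$. Likewise $Q_k$ is an ancestor of $A$ and not of $B$. In particular $k\ge2$. An edge $A\to Q_1$ would make $Q_k$ an ancestor of $B$. So the first edge is bidirected, and by symmetry so is the last.

Both endpoints thus have a parent and a bidirected edge, so each is a $C$ node or a terminal. The inner nodes are not terminals, because they have children. They are joined by bidirected edges, so they lie in a single evaluator. The terminal with a bidirected edge to that evaluator has no ancestor in it, so it is not an endpoint.

Hence $A=C_g$, $Q_1=T_g$, $Q_k=T_h$ and $B=C_h$. But then $V_g$ is an ancestor of $C_h$, and $V_h$ is an ancestor of $C_g$. This gives a directed cycle, which is impossible.

*Degrees.* A node $T_g$ reads at most seven masks, each with at most six other children. So it has at most $43$ bidirected edges and one child. Its degree in $\mathcal D_b$ is at most $43+8+1=52$. A source bit has at most $3$ parents and $24$ children, and all other nodes have degree at most $20$.

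*Orientation.* In $\mathcal M_0$, the triple $\langle X,W_1,Y\rangle$ is an unshielded collider. The triples $\langle X,W_1,W_2\rangle$ and $\langle W_{i-1},W_i,W_{i+1}\rangle$ are unshielded non-colliders. So every equivalent MAG has $W_1\to\cdots\to W_t$. The case of $\mathcal M_1$ is symmetric.

*Equivalence.* Each source has a bit $h$ in its last bundle that feeds the output through evaluator bits $g_1,\dots,g_s$. Consider the path
$$X\leftrightarrow T^1_{g_s}\leftrightarrow\cdots\leftrightarrow T^1_{g_1}\leftrightarrow C^1_{g_1}\leftarrow V_h\to C^2_{g_1}\leftrightarrow T^2_{g_1}\leftrightarrow\cdots\leftrightarrow T^2_{g_s}\leftrightarrow Y .$$
Its only non-collider is $V_h$, and its colliders are ancestors of $X$ or $Y$. A set $\mathbf Z$ with $|\mathbf Z|<\kappa$ misses one of these $\kappa$ nodes $V_h$. So $X$ and $Y$ are m-connected inside their gadget given $\mathbf Z\setminus\{X,Y\}$. The connecting path has arrowheads at both terminals, since they have no children.

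Take any path that is m-connecting given $\mathbf Z$ in one graph. If it contains a special triple, replace that triple by the connecting path inside the corresponding gadget. The resulting walk has the same colliders in both graphs. They all lie in the gadgets, so they have the same descendants in both graphs. Hence the walk establishes m-connection in the other graph. ∎

**Lemma 4.** For every $\ell>60$ there is $\lambda_0(\ell)>0$ such that both models are regular with parameters $(60,\ell,\lambda_0(\ell))$, except with exponentially small probability.

*Proof.* Condition 1 follows from Lemma 3, since every latent node has an observed child.

Each node lies in boundedly many configurations, and there are boundedly many special configurations. So each node holds a number of bits bounded in terms of $\ell$. Given the parents, these bits are independent, and each takes either value with probability at least $\varepsilon$. This gives condition 2.

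For condition 3, fix a d-connected triple $(A,B,\mathbf Z)$. Independence in the generic component requires the vanishing of a nonzero polynomial of degree $O(n)$ in its parameters (Meek, 1995). There are at most $n^22^n$ triples. By the Schwartz–Zippel lemma, all of them are dependent in that component, except with probability $O(n^32^{-2n})$. Dependence in one independent component implies dependence in the product.

For condition 4, assume that the wiring is good, and let $A,B$ be $\ell$-connected given $\mathbf Z$ in $\mathcal M_b$. Take the corresponding configuration. Its tails end in $\mathbf Z$ and the non-colliders of its path lie outside $\mathbf Z$. Let $\alpha,\beta$ be the signs of the bits recorded for the two ends of the path. Let $\gamma$ be the product of the signs at the ends of the tails.

*Ordinary case.* The product $\alpha\beta\gamma$ telescopes into independent signs of mean $1/4$, one for each edge of the path and the tails. There are at most $\ell^2$ such edges, so $\mathbb E[\alpha\beta\gamma]\ge4^{-\ell^2}$.

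Now complement all relay bits on the path. This preserves their law and reverses $\alpha$. It leaves the colliders' records and their copies unchanged, and hence it leaves $\mathbf Z$ unchanged. So $\mathbb E[\alpha\mid\mathbf Z]=0$.

*Special case.* The configuration belongs to $\mathcal M_b$, so a diagonal entry of the table applies. If $W$ is a collider, then $\xi\oplus\omega\oplus\upsilon=k_X\oplus k_Y\oplus\eta$. Otherwise $\xi\oplus\upsilon=k_X\oplus k_Y$. The same telescoping and Lemma 2 give
$$\mathbb E[\alpha\beta\gamma]\ge\tfrac12(1-2\varepsilon)^3\,4^{-\ell^2}.$$
Complement the relay bits on the two remaining parts of the path. Also complement $L_1$ and $L_2$ if $W$ is a collider, and $\omega$ otherwise. This reverses $\xi$ and $\upsilon$. A terminal's record is then reversed if it is an endpoint, and unchanged if it is a collider. Again $\alpha$ is reversed and $\mathbf Z$ is unchanged.

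In both cases, (1) gives condition 4. ∎

From now on, fix $\Delta\ge60$, $\ell>\Delta$ and $0<\lambda\le\lambda_0(\ell)$.

**Theorem 1.** Suppose that one-way functions exist. Then there are $c>0$ and an efficient sampler that, for every large $n$, outputs models $\mathcal B_0,\mathcal B_1$ on the same $n$ observed nodes with the following properties.

1. Both models are regular, except with negligible probability.
2. Their DAGs are $r$-$\mathbf O$-equivalent for every $r<n^c$.
3. Their PAGs have the same skeleton. All but $O(\sqrt n)$ of its $\Theta(n)$ edges are directed in both PAGs, in opposite ways.
4. Polynomially many samples from $\mathcal B_0$ and from $\mathcal B_1$ are indistinguishable, even given both DAGs.

In particular, for a uniform $b$, no efficient algorithm finds the PAG of $\mathcal B_b$ from samples with probability non-negligibly above $1/2$. The same holds for deciding whether $W_1$ causes $W_2$ or $W_2$ causes $W_1$.

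*Proof.* Apply the construction to a pseudorandom function with a random key. Parts 1–3 follow from Lemmas 3 and 4.

For part 4, replace the generic component by uniform bits. This changes the law of a sample by $O(n2^{-\kappa})$. A sample from either model is now an efficient randomized function of boundedly many runs, and this function does not use the key. By Lemma 2, we may replace all runs by ideal runs.

It remains to show that the two ideal distributions are equal. Ordinary components already agree, so consider a special component.

In the first row of the table, start from the left entry and put $K'=K\oplus L_1$. Then
$$\xi=K'\oplus e^1,\qquad\upsilon=K'\oplus e^2\oplus\omega\oplus\eta,$$
where $\eta$ is the noise bit in $\omega$. The pair $(K',\omega)$ is uniform, and is independent of $\eta$, the transcript and $(e^1,e^2)$ jointly. This is exactly the law of the right entry.

In the second row, substituting $K'=K\oplus\omega$ turns the right entry into the left entry.

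Given the transcript and $(\xi,\omega,\upsilon)$, the recorded bits have the same conditional law in both models. ∎

The exponentially weak dependences of the generic component are not what makes the problem hard. Let $\mathbf Z$ be the proper ancestors of $\{X,Y\}$ in $\mathcal M_0$. Then $\operatorname{dep}(X,Y\mid\mathbf Z)$ is zero in $\mathcal B_0$ and at least $\lambda$ in $\mathcal B_1$. In words: a single known CI test, with a constant gap, would orient the entire spine, and no efficient procedure can carry it out.

### 3.4 Complexity and Efficiency Analysis

For regular models, approximate separating sets are as useful as exact ones.

**Lemma 5.** In a regular model, $\operatorname{dep}(A,B\mid\mathbf Z)<\lambda$ implies that $A,B$ are non-adjacent. Given one such set for every non-adjacent pair, the FCI orientation rules return the PAG. Consequently, two regular models with $\|P-P'\|_1<\lambda/4$ have the same PAG.

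*Proof.* The nodes $A,B$ are not $\ell$-connected given $\mathbf Z$. So they are non-adjacent, and the middle node of an unshielded triple between them is in $\mathbf Z$ exactly when it is a non-collider.

Let $\langle A,Q_1,\dots,Q_k,V,B\rangle$ be a discriminating path for $V$, so that each $Q_i$ is a collider and a parent of $B$. It has at most $\Delta+1\le\ell$ edges. If $Q_i$ were the first of these colliders outside $\mathbf Z$, then $\langle A,Q_1,\dots,Q_i,B\rangle$ would be $\ell$-connecting. So all $Q_i$ are in $\mathbf Z$. Hence $V\in\mathbf Z$ exactly when $V$ is a non-collider.

The complete rules of Zhang (2008) consult separating sets only in these two situations, so they return the PAG.

For the last claim, (2) shows that an exact separating set in either model has dependence below $\lambda$ in the other. The skeletons therefore agree, and one collection of sets orients both. ∎

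Without latent nodes, each non-adjacent pair has a separating set of size at most $\Delta$. All dependences of that order can be estimated within $\lambda/5$ from $O(\log n)$ samples. Thresholding at $\lambda/2$ then gives the PAG in polynomial time. With latent nodes, even the sample complexity changes, and this needs no cryptographic assumption.

**Theorem 2.** With unlimited computation, $O(n\log n)$ samples suffice to find the PAG of every regular model with probability $0.995$. Any method that succeeds on every regular model with probability $2/3$ needs $n^{\Omega(1)}$ samples.

*Proof.* Group the regular models by their DAG, their state spaces, and their table entries rounded to multiples of $1/(Cn)$. There are $\exp(O(n\log n))$ groups. For a large constant $C$, models in one group are within $\lambda/100$ of each other in $L_1$. Choose a regular representative of each group.

Given $m$ samples and $M$ candidates, the minimum-distance estimate has expected $L_1$ error at most three times that of the best candidate, plus $O(\sqrt{\log M/m})$. Moreover, only the second term is random (Devroye and Lugosi, 2001, Chapter 6). So $O(n\log n)$ samples yield a representative at distance below $\lambda/4$ with probability $0.995$. By Lemma 5, its PAG is correct.

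For the lower bound, let $F$ be one coordinate of a uniformly random polynomial of degree below $\kappa$ over $\mathrm{GF}(2^\kappa)$. Its values are $\kappa$-wise independent and uniform. Each sample uses boundedly many runs. By part 3 of Lemma 2, the proof of Theorem 1 shows that $\Omega(\kappa)$ samples from the two models are at negligible statistical distance. ∎

A *prior* is an efficient sampler that, given $n$, outputs a DAG and rational tables forming a regular model, except with negligible probability. A learner receives samples from the drawn model. It succeeds if it outputs the PAG, or any MAG that the PAG represents. A prior is *hard* if every efficient learner fails with probability at least $1/3$ for all large $n$.

**Theorem 3.** A hard prior exists if and only if one-way functions exist.

*Proof.* If one-way functions exist, output $\mathcal B_b$ from Theorem 1 for a uniform $b$. A successful answer reveals the direction of the spine, and hence $b$. So this prior is hard.

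Conversely, take a hard prior. Let $x$ consist of its random coins, together with coins for drawing the number of samples required in Theorem 2. Fair coins implement this sampling with negligible error. Let $f(x)$ be the list of samples, and let $\mathcal G(x)$ be the PAG of the drawn model. The function $f$ is computable in polynomial time. By Theorem 2, some function $\hat{\mathcal G}$ satisfies $\hat{\mathcal G}(f(x))=\mathcal G(x)$ with probability at least $0.99$.

Suppose that an efficient algorithm $I$ makes $(I(f(x)),f(x))$ lie within statistical distance $0.01$ of $(x,f(x))$ for infinitely many $n$. For these $n$, we have $\mathcal G(I(f(x)))=\hat{\mathcal G}(f(x))$ with probability at least $0.98$. Hence $\mathcal G(I(f(x)))=\mathcal G(x)$ with probability at least $0.97$.

A learner can now apply $I$ to its samples, run the prior on the resulting coins, and output the MAG of that DAG. The last step needs one d-separation check per pair. This learner contradicts hardness.

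So no such $I$ exists, which means that $f$ is distributionally one-way. Impagliazzo and Luby (1989) proved that the existence of such a function implies the existence of one-way functions. ∎

Finally, the hardness requires distant nodes to have a strong joint influence. When the mechanisms are weak, a bounded search suffices. The following is a discrete counterpart of the locality results of Chen et al. (2021), proved by Dobrushin's comparison argument.

**Proposition 1.** Suppose that every table of a regular model satisfies $\Pr(v\mid\mathrm{pa})\ge(1-\theta)\Pr(v\mid\mathrm{pa}')$ for all $v,\mathrm{pa},\mathrm{pa}'$, where $\theta=1/(4\Delta^2(\Delta+1))$. Then condition sets of bounded size recover the PAG from $O(\log n)$ samples in polynomial time.

*Proof.* The moral graph of $\mathcal D$ has degree at most $\Delta^2$. The law of a node given all other nodes involves at most $\Delta+1$ tables. Changing the other nodes therefore moves this law by at most $1-(1-\theta)^{2(\Delta+1)}\le1/(2\Delta^2)$ in total variation.

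Let $\mathbf Z$ separate $A$ and $B$, and put $\rho=\lceil\log_2(64/\lambda)\rceil$. Let $\mathbf Z_\rho$ consist of the nodes of $\mathbf Z$ at moral distance below $\rho$ from $\{A,B\}$. Then $|\mathbf Z_\rho|\le2\Delta^{2\rho}$.

Take two values of $\mathbf Z$ that agree on $\mathbf Z_\rho$. Run Gibbs samplers for the two conditional laws, updating the same node with an optimal coupling at each step. In a stationary law of the coupled chain, the disagreement probability at an unconditioned node is at most half the maximum over its neighbors. On $\mathbf Z_\rho$ it is zero. So it is at most $2^{-\rho}$ at each of $A$ and $B$.

The law of $(A,B)$ given any value of $\mathbf Z_\rho$ is therefore within $4\cdot2^{-\rho}$ of a product law in $L_1$. By (2), $\operatorname{dep}(A,B\mid\mathbf Z_\rho)\le\lambda/4$. Estimate all dependences of order at most $2\Delta^{2\rho}$ within $\lambda/5$, threshold at $\lambda/2$, and apply Lemma 5. ∎

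## 4 Conclusions

For sparse models with latent confounders, a polynomial number of CI tests and a polynomial number of samples do not yield a polynomial-time algorithm, unless one-way functions fail to exist. In the constructed models, almost every causal direction is identifiable. An anytime algorithm leaves these directions open for $n^{\Omega(1)}$ iterations, and no efficient method can guess them noticeably better than chance. This covers score-based and likelihood-based methods as well as constraint-based ones.

The result has limits. The state spaces are constant but very large, and the masks must be uniform. Dependences carried only by long paths may be exponentially weak. We make no claim about binary or linear Gaussian models, or about typical parameter values. It remains open to locate the boundary between the weak mechanisms of Proposition 1 and the hard ones of Theorem 1.

## References

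- Akbari, Mokhtarian, Ghassami and Kiyavash (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.
- Bogdanov, Mossel and Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.
- Bresler, Koehler and Moitra (2019). Learning restricted Boltzmann machines via influence maximization. *STOC*.
- Chen, Drton and Shojaie (2021). Causal structural learning via local graphs. arXiv:2107.03597.
- Chickering, Heckerman and Meek (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.
- Claassen, Mooij and Heskes (2013). Learning sparse causal models is not NP-hard. *UAI*.
- Colombo, Maathuis, Kalisch and Richardson (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics* 40.
- Devroye and Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
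- Franquesa Monés, Zhang and Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Goldreich, Goldwasser and Micali (1986). How to construct random functions. *JACM* 33.
- Håstad, Impagliazzo, Levin and Luby (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28.
- Impagliazzo and Levin (1990). No better ways to generate hard NP instances than picking uniformly at random. *FOCS*.
- Impagliazzo and Luby (1989). One-way functions are essential for complexity based cryptography. *FOCS*.
- Ishai, Kushilevitz, Meldgaard, Orlandi and Paskin-Cherniavsky (2013). On the power of correlated randomness in secure computation. *TCC*.
- Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie (1994). On the learnability of discrete distributions. *STOC*.
- Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
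- Mossel and Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
- Richardson and Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Rohekar, Gurwicz, Nisimov and Novik (2020). A single iterative step for anytime causal discovery. arXiv:2012.07513.
- Rohekar, Nisimov, Gurwicz and Novik (2021). Iterative causal discovery in the possible presence of latent confounders and selection bias. *NeurIPS*.
- Shah and Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.
- Spirtes (2001). An anytime algorithm for causal inference. *AISTATS*.
- Spirtes, Glymour and Scheines (2000). *Causation, Prediction, and Search*. MIT Press.
- Uhler, Raskutti, Bühlmann and Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.
- von Neumann (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.
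- Zhang (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
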